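\documentclass[12pt]{article}

\usepackage[authoryear]{natbib}
\usepackage{amssymb,amsthm}
\usepackage[centertags]{amsmath}
\usepackage{bm}

\newcommand{\vvec}{\operatorname{vec}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Es}{\mathbb{E}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\hth}{\widehat{\bm{\theta}}}
\newcommand{\bta}{\bm{\tau}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bSi}{\bm{\Sigma}}
\newcommand{\bde}{\bm{\delta}}
\newcommand{\bDe}{\bm{\Delta}}
\newcommand{\bOm}{\bm{\Omega}}

\newtheorem*{theorem}{Theorem}

\title{A short proof of the bias formula for the multivariate normal
regression model with general parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Patriota and Lemonte. For a
normal model whose mean and covariance matrix may share parameters, the theorem
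expresses the second-order bias of the maximum likelihood estimator as the
coefficient vector of a weighted regression. We write the score as a nonrandom
matrix times the difference between one fixed statistic and its mean. The
derivatives of that matrix then multiply a regression residual and contribute
nothing to the bias, so they need not be computed. The proof starts from the
likelihood equation, and it neither evaluates third-order cumulants nor uses
identities among them. We illustrate the result with a nonlinear regression and
an errors-in-variables model.
\end{abstract}

\section{Introduction}

Nonlinear regressions, mixed models and errors-in-variables models are commonly
fitted by maximizing a normal likelihood. With $n$ observations, the maximum
likelihood estimator (MLE) typically has a bias of order $n^{-1}$, called the
second-order bias, which can matter in small samples. \citet{CoxSnell} expressed
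this term through joint cumulants of log-likelihood derivatives. For a given
model, the work lies in finding these cumulants and reducing their sum to a
usable form.

This has been done for many models. \citet{Box} and \citet{Cook} treat nonlinear
regression, \citet{CordMcC} generalized linear models, and \citet{VascCord}
multivariate heteroscedastic regression. In acoustics, \citet{Naftali} evaluate
a general tensor expression for the bias for Gaussian data. \citet{PL} let the
mean and the covariance matrix depend on a common parameter vector and prove
that the bias is always the solution of a weighted least-squares problem. They
compute the first three derivatives of the log-likelihood and three arrays of
cumulants, insert them in the matrix formula of \citet{CordKlein}, and recognize
a regression after many terms have cancelled. Their theorem was applied to
heteroscedastic errors-in-variables models by \citet{PLB} and extended to
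elliptical errors, again through cumulants, by \citet{Melo}.

Two general methods offer other routes to such formulae. The third identity of
\citet{Bartlett} trades the third derivatives in the Cox--Snell expression for
third moments of the score; see \citet{KF} and \citet[Section~4.3]{Kosmidis}.
Closest to the present paper is the theory of curved exponential families
\citep{Efron,Amari82,Amari85}. There, an expansion in coordinates adapted to the
estimator gives the bias under repeated sampling in terms of the mixture
connection, that is, of the second derivatives of the mean of the sufficient
statistic.

In this paper we prove the theorem of \citet{PL}, in its full generality,
directly from the likelihood equation. We borrow three ideas. From the geometric
theory we take the choice of the mean of the sufficient statistic as the object
to differentiate. From \citet{JM}, among others, we take the reading of
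likelihood equations as weighted normal equations. From nonlinear least squares
\citep{Box,Cook} we take the removal of a term by the orthogonality of
coefficients and residuals. No result of these works is assumed. Our
contribution is to combine the ideas, with the statistic centered at the true
parameter, so that the theorem follows from the product rule and one covariance.
The second and third derivatives of the log-likelihood are never written out in
terms of the model, and we need neither Bartlett's third identity nor natural
parameters, adapted coordinates or connections.

Section~\ref{sec:model} describes the model and recalls the definition of the
second-order bias. Section~\ref{sec:bias} contains the proof. Two examples are
worked out in Section~\ref{sec:special}, and one of them is checked against
published figures in Section~\ref{sec:numerical}. Section~\ref{sec:conclusions}
gives some closing remarks.

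\section{Model specification}\label{sec:model}

Let $\bm{Y}_1,\ldots,\bm{Y}_n$ be independent, with
$\bm{Y}_i\sim\mathcal{N}_q(\bmu_i(\bth),\bSi_i(\bth))$ and $\bth$ in an open
subset of $\mathbb{R}^p$. The functions $\bmu_i$ and $\bSi_i$ may involve known
covariates. They are three times continuously differentiable, and each $\bSi_i$
is positive definite. Stacking the observations gives
\begin{equation}\label{model}
\bm{Y}\sim\mathcal{N}_{nq}(\bmu(\bth),\bSi(\bth)),\qquad
\bSi=\diag\{\bSi_1,\ldots,\bSi_n\}.
\end{equation}
We write $\bth$ for the true parameter and $\bta$ for a variable one, with
$\partial_r=\partial/\partial\tau_r$ and $\partial_{rs}=\partial_r\partial_s$.
Functions, derivatives and expectations are taken at $\bth$ unless another point
is shown. The indices $r,s,t$ run from $1$ to $p$. Put
\[
\bm{u}=\bm{Y}-\bmu,\quad \bm{a}_r=\partial_r\bmu,\quad
\bm{a}_{rs}=\partial_{rs}\bmu,\quad \bm{C}_r=\partial_r\bSi,\quad
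\bm{C}_{rs}=\partial_{rs}\bSi,
\]
and let $\bm{D}=(\bm{a}_1,\ldots,\bm{a}_p)$ and
$\bm{V}=(\vvec\bm{C}_1,\ldots,\vvec\bm{C}_p)$, where $\vvec$ stacks columns.

Up to a constant, the log-likelihood is
$\ell=-\frac12\log|\bSi|-\frac12\bm{u}^{\top}\bSi^{-1}\bm{u}$, so
\[
\partial_r\ell=\bm{a}_r^{\top}\bSi^{-1}\bm{u}
+\tfrac12\tr\{\bm{C}_r\bSi^{-1}(\bm{u}\bm{u}^{\top}-\bSi)\bSi^{-1}\}.
\]
Hence, at every parameter value, the score vector is
$\bm{U}=\bm{F}^{\top}\bm{H}\bm{z}$, where
\begin{equation}\label{FHz}
\bm{F}=\begin{pmatrix}\bm{D}\\ \bm{V}\end{pmatrix},\quad
\bm{H}=\begin{pmatrix}\bSi&\bm{0}\\ \bm{0}&2\,\bSi\otimes\bSi\end{pmatrix}^{-1},
\quad
\bm{z}=\begin{pmatrix}\bm{u}\\ \vvec(\bm{u}\bm{u}^{\top}-\bSi)\end{pmatrix}.
\end{equation}
These are $\widetilde{\bm{F}}$, $\widetilde{\bm{H}}$ and $\widetilde{\bm{u}}$ in
the notation of \citet{PL}.

Locally in $\bta$, the density and its derivatives are bounded by a polynomial
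in $\bm{Y}$ times a fixed normal density. Expectations of polynomials in
$\bm{Y}$ may therefore be differentiated under the integral sign. As usual,
$\Es\bm{U}=\bm{0}$, and the information matrix
$\bm{K}=\Es(\bm{U}\bm{U}^{\top})$ has $r$th column $-\Es(\partial_r\bm{U})$. We
assume that $\bm{K}$ is nonsingular, write $\bm{K}^{-1}=(\kappa^{r,s})$, and set
\[
\bde=\bm{K}^{-1}\bm{U},\qquad\mbox{so that}\qquad
\Es\bde=\bm{0},\quad \Es(\bde\bde^{\top})=\bm{K}^{-1}.
\]

We next recall how the $n^{-1}$ bias of the MLE $\hth$ is defined. Like
\citet{PL}, we work under the usual regularity conditions
\citep[Ch.~9]{CoxHinkley}, which we use in the following form:
\begin{itemize}
\item[(i)] $\bm{U}(\hth)=\bm{0}$ with probability tending to one, and
$\bDe=\hth-\bth=O_p(n^{-1/2})$;
\item[(ii)] $\bm{K}^{-1}=O(n^{-1})$,
$\partial_r\bm{U}-\Es(\partial_r\bm{U})=O_p(n^{1/2})$ and
$\Es(\partial_{rs}\bm{U})=O(n)$;
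\item[(iii)] $\partial_{rs}\bm{U}(\bta)-\Es(\partial_{rs}\bm{U})=o_p(n)$,
uniformly for $\bta$ between $\bth$ and $\hth$.
\end{itemize}
Taylor's formula turns $\bm{U}(\hth)=\bm{0}$ into
$\bm{K}\bDe=\bm{U}+\bm{Q}(\bDe)+o_p(1)$, where
\begin{equation}\label{Q}
\bm{Q}(\bm{x})=\sum_r x_r\{\partial_r\bm{U}-\Es(\partial_r\bm{U})\}
+\frac12\sum_{r,s}x_rx_s\,\Es(\partial_{rs}\bm{U}).
\end{equation}
Since $\bm{Q}(\bDe)=O_p(1)$, we get $\bDe=\bde+O_p(n^{-1})$, and then
$\bm{Q}(\bDe)=\bm{Q}(\bde)+o_p(1)$. Thus
$\hth-\bth=\bde+\bm{K}^{-1}\bm{Q}(\bde)+o_p(n^{-1})$. The $n^{-1}$ bias is the
mean of the two leading terms,
\begin{equation}\label{def}
\bm{B}(\hth)=\bm{K}^{-1}\,\Es\,\bm{Q}(\bde).
\end{equation}
It is defined through the expansion because $\hth$ itself may have no mean
\citep{PLB}. The $t$th entry of $\Es\,\bm{Q}(\bde)$ is
$\sum_{r,s}\kappa^{r,s}\,\Es(\partial_{tr}\ell\,\partial_s\ell
+\frac12\partial_t\partial_{rs}\ell)$, so (\ref{def}) is exactly the Cox--Snell
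expression evaluated by \citet{PL}.\footnote{In the arXiv version, the first
display of their Section~3 has a minus sign before the mixed cumulant. The
quantity $w_{ts}^{(r)}$ that they go on to compute has the plus sign used here.}
Conditions (i)--(iii) serve only to interpret (\ref{def}). The calculation that
follows is exact for each $n$.

\section{Second-order bias of the estimator of $\bth$}\label{sec:bias}

Keep $\bm{z}=\bm{z}(\bth)$ fixed as a function of the data, and let the
distribution of the data vary. With $\bm{d}=\bmu(\bta)-\bmu(\bth)$, the mean of
$\bm{z}$ under $\bta$ is
\[
\bm{m}(\bta)=\Es_{\bta}\bm{z}=
\begin{pmatrix}\bm{d}\\ \vvec\{\bSi(\bta)-\bSi+\bm{d}\bm{d}^{\top}\}\end{pmatrix}.
\]
At $\bta=\bth$ we have $\bm{d}=\bm{0}$. Hence $\bm{m}=\bm{0}$, the derivative
$\partial_r\bm{m}$ is the $r$th column of $\bm{F}$, and
\begin{equation}\label{mrs}
\partial_{rs}\bm{m}=
\begin{pmatrix}\bm{a}_{rs}\\
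\vvec(\bm{C}_{rs}+\bm{a}_r\bm{a}_s^{\top}+\bm{a}_s\bm{a}_r^{\top})\end{pmatrix}.
\end{equation}
Differentiating $\Es_{\bta}\bm{z}$ under the integral sign instead gives
$\bm{F}=\Es(\bm{z}\bm{U}^{\top})$. It follows that
$\bm{K}=\Es(\bm{F}^{\top}\bm{H}\bm{z}\bm{U}^{\top})=\bm{F}^{\top}\bm{H}\bm{F}$,
and that the residual $\bm{z}-\bm{F}\bde$ is uncorrelated with $\bde$:
\begin{equation}\label{orth}
\Es\{(\bm{z}-\bm{F}\bde)\bde^{\top}\}=\bm{F}\bm{K}^{-1}-\bm{F}\bm{K}^{-1}=\bm{0}.
\end{equation}

Since $\bm{u}(\bta)=\bm{u}-\bm{d}$, the vector $\bm{z}(\bta)$ is an affine
function of $\bm{z}$, and it has mean zero under $\bta$. Therefore
\[
\bm{z}(\bta)=\bm{T}(\bta)\{\bm{z}-\bm{m}(\bta)\},\qquad
\bm{T}(\bta)=\begin{pmatrix}\bm{I}&\bm{0}\\
-\bm{I}\otimes\bm{d}-\bm{d}\otimes\bm{I}&\bm{I}\end{pmatrix},
\]
where the linear part $\bm{T}(\bta)$ is read off from
$(\bm{u}-\bm{d})(\bm{u}-\bm{d})^{\top}$. So the score factors as
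\begin{equation}\label{factor}
\bm{U}(\bta)=\bm{L}(\bta)\{\bm{z}-\bm{m}(\bta)\},
\end{equation}
with $\bm{L}(\bta)=\bm{F}(\bta)^{\top}\bm{H}(\bta)\bm{T}(\bta)$. We need only
know that $\bm{L}(\bta)$ is nonrandom, twice continuously differentiable, and
equal to $\bm{F}^{\top}\bm{H}$ at $\bth$.

Apply the product rule to (\ref{factor}) at $\bth$. As
$\Es\bm{z}=\bm{m}=\bm{0}$, we obtain
\begin{align*}
\partial_r\bm{U}-\Es(\partial_r\bm{U})&=(\partial_r\bm{L})\bm{z},\\
\Es(\partial_{rs}\bm{U})&=-(\partial_r\bm{L})\partial_s\bm{m}
-(\partial_s\bm{L})\partial_r\bm{m}-\bm{L}\,\partial_{rs}\bm{m}.
\end{align*}
Because $\sum_s\delta_s\,\partial_s\bm{m}=\bm{F}\bde$, substitution in (\ref{Q})
gives
\begin{equation}\label{key}
\bm{Q}(\bde)=\sum_r(\partial_r\bm{L})(\bm{z}-\bm{F}\bde)\,\delta_r
-\frac12\,\bm{F}^{\top}\bm{H}\sum_{r,s}\delta_r\delta_s\,\partial_{rs}\bm{m}.
\end{equation}
The first sum has mean zero by (\ref{orth}). Hence
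\begin{equation}\label{xi}
\Es\,\bm{Q}(\bde)=\bm{F}^{\top}\bm{H}\bm{\xi},\qquad
\bm{\xi}=-\frac12\sum_{r,s}\kappa^{r,s}\,\partial_{rs}\bm{m}.
\end{equation}

It remains to write $\bm{\xi}$ in the notation of \citet{PL}, who set
$\bm{\Phi}_r=-\frac12(\bm{G}_r+\bm{J}_r)$ with
\[
\bm{G}_r=\begin{pmatrix}\bm{a}_{1r}&\cdots&\bm{a}_{pr}\\
\vvec\bm{C}_{1r}&\cdots&\vvec\bm{C}_{pr}\end{pmatrix},\qquad
\bm{J}_r=\begin{pmatrix}\bm{0}\\ 2(\bm{I}_{nq}\otimes\bm{a}_r)\bm{D}\end{pmatrix}.
\]
Since $(\bm{I}_{nq}\otimes\bm{a}_r)\bm{a}_s=\vvec(\bm{a}_r\bm{a}_s^{\top})$, the
$s$th column of $\bm{G}_r+\bm{J}_r$ is (\ref{mrs}) with
$2\bm{a}_r\bm{a}_s^{\top}$ in place of
$\bm{a}_r\bm{a}_s^{\top}+\bm{a}_s\bm{a}_r^{\top}$. This replacement leaves the
sum in (\ref{xi}) unchanged, because $\kappa^{r,s}=\kappa^{s,r}$. Thus
$\bm{\xi}=(\bm{\Phi}_1,\ldots,\bm{\Phi}_p)\vvec(\bm{K}^{-1})$, and (\ref{def})
and (\ref{xi}) prove the theorem.

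\begin{theorem}[Patriota and Lemonte]
In model (\ref{model}), the $n^{-1}$ bias of the MLE is
\begin{equation}\label{bias}
\bm{B}(\hth)=(\bm{F}^{\top}\bm{H}\bm{F})^{-1}\bm{F}^{\top}\bm{H}\bm{\xi},
\end{equation}
with
$\bm{\xi}=(\bm{\Phi}_1,\ldots,\bm{\Phi}_p)
\vvec\{(\bm{F}^{\top}\bm{H}\bm{F})^{-1}\}$.
\end{theorem}

The proof also shows why a regression appears. By (\ref{factor}), maximum
likelihood fits the nonlinear mean $\bm{m}(\bta)$ to the response $\bm{z}$, with
weights that depend on the parameter. By (\ref{key}), this dependence has no
effect on the bias. The second-order expansion of the fitted value
$\bm{m}(\hth)$ has mean $\bm{F}\bm{B}(\hth)-\bm{\xi}$, and (\ref{bias}) says
that this vector is $\bm{H}$-orthogonal to the columns of $\bm{F}$. The matrices
$\bm{G}_r$ and $\bm{J}_r$ both come from the second derivative of $\bm{m}$, the
latter from the term $\bm{d}\bm{d}^{\top}$.

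\section{Special models}\label{sec:special}

The examples in this section play no part in the proof. They use (\ref{mrs}) and
(\ref{xi}) in the form
\[
\bm{\xi}=-\begin{pmatrix}\frac12\sum_{r,s}\kappa^{r,s}\bm{a}_{rs}\\[3pt]
\vvec\bigl(\frac12\sum_{r,s}\kappa^{r,s}\bm{C}_{rs}
+\bm{D}\bm{K}^{-1}\bm{D}^{\top}\bigr)\end{pmatrix}.
\]

We begin with nonlinear regression, where $q=1$, $\bmu=\bmu(\bm{\beta})$,
$\bSi=\sigma^2\bm{I}_n$ and $\bth=(\bm{\beta}^{\top},\sigma^2)^{\top}$. Write
$\bm{D}=(\bm{D}_1,\bm{0})$. Then $\bm{C}_{rs}=\bm{0}$ and
$\bm{K}=\diag\{\bm{D}_1^{\top}\bm{D}_1/\sigma^2,\,n/(2\sigma^4)\}$, so
$\bm{D}\bm{K}^{-1}\bm{D}^{\top}$ is $\sigma^2$ times a projection of rank $p-1$.
Formula (\ref{bias}) gives the classical expressions
\[
\bm{B}(\widehat{\bm{\beta}})=-\frac12(\bm{D}_1^{\top}\bm{D}_1)^{-1}
\bm{D}_1^{\top}\sum_{r,s}\kappa^{r,s}\bm{a}_{rs},\qquad
B(\widehat{\sigma}^2)=-\frac{(p-1)\sigma^2}{n},
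\]
the first of which is that of \citet{Box} and \citet{Cook}.

Our second example is the linear errors-in-variables model with known
measurement error variance $\sigma_u^2$ \citep{Fuller}. Here
$\bth=(\alpha,\beta,\mu_x,\sigma_x^2,\sigma^2)^{\top}$, with
$\sigma_x^2,\sigma^2>0$, and all observations have mean and covariance matrix
\[
\bm{\nu}=\begin{pmatrix}\alpha+\beta\mu_x\\ \mu_x\end{pmatrix},\qquad
\bOm=\begin{pmatrix}\beta^2\sigma_x^2+\sigma^2&\beta\sigma_x^2\\
\beta\sigma_x^2&\sigma_x^2+\sigma_u^2\end{pmatrix}.
\]
Locally, $\bth\mapsto(\bm{\nu},\bOm)$ is a reparameterization of the full
bivariate normal family. In that family the inverse information is block
diagonal, with block $\bOm/n$ for $\bm{\nu}$ and entry
$(\Omega_{ik}\Omega_{jl}+\Omega_{il}\Omega_{jk})/n$ for the pair
$(\Omega_{ij},\Omega_{kl})$. Hence each diagonal block of
$\bm{D}\bm{K}^{-1}\bm{D}^{\top}$ equals $\bOm/n$. With
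$\lambda=\sigma_u^2/\sigma_x^2$, the chain rule applied to
$\sigma_x^2=\Omega_{22}-\sigma_u^2$ and $\beta=\Omega_{12}/\sigma_x^2$ gives
$\kappa^{2,3}=0$ and
\[
\kappa^{2,4}=-\frac{2(1+\lambda)\beta\sigma_u^2}{n},\qquad
\kappa^{2,2}=\frac{(1+\lambda)\sigma^2+(1+2\lambda)\beta^2\sigma_u^2}{n\sigma_x^2}.
\]
The equations $\bm{F}^{\top}\bm{H}(\bm{F}\bm{B}-\bm{\xi})=\bm{0}$ involve only
the blocks belonging to single observations, and these are all equal. Since the
derivatives of $(\bm{\nu},\bOm)$ span all pairs formed by a vector and a
symmetric matrix, the equations reduce to
\[
\sum_rB_r\,\partial_r\bm{\nu}+\frac12\sum_{r,s}\kappa^{r,s}\partial_{rs}\bm{\nu}
=\bm{0},\qquad
\sum_rB_r\,\partial_r\bOm+\frac12\sum_{r,s}\kappa^{r,s}\partial_{rs}\bOm
=-\frac{\bOm}{n}.
\]
Taking the entries in the order $\nu_2,\Omega_{22},\Omega_{12},\nu_1,\Omega_{11}$
makes the system triangular. Its solution is
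\begin{equation}\label{eiv}
\begin{gathered}
B(\widehat{\mu}_x)=0,\qquad
B(\widehat{\sigma}_x^2)=-\frac{\sigma_x^2+\sigma_u^2}{n},\qquad
B(\widehat{\beta})=\frac{\lambda(3+2\lambda)\beta}{n},\\
B(\widehat{\alpha})=-\mu_xB(\widehat{\beta}),\qquad
B(\widehat{\sigma}^2)=-\frac{(2+\lambda)\sigma^2+2(1+\lambda)\beta^2\sigma_u^2}{n}.
\end{gathered}
\end{equation}

\section{A numerical illustration}\label{sec:numerical}

\citet{PL} fit the second model to the corn yield data of \citet[p.~18]{Fuller},
for which $n=11$ and $\sigma_u^2=57$, and evaluate their matrix formula
numerically. Table~\ref{tab} compares their biases with (\ref{eiv}), computed
from their rounded estimates. The values agree to the precision shown in the
last column.

\begin{table}[!htp]
\centering
\caption{Second-order biases for the corn yield data.}\label{tab}
\medskip
\begin{tabular}{crrr}\hline
Parameter & Reported MLE & Reported bias & Bias from (\ref{eiv})\\\hline
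$\alpha$     & $66.8606$  & $-2.5334$  & $-2.533$\\
$\beta$      & $0.4331$   & $0.0359$   & $0.036$\\
$\mu_x$      & $70.6364$  & $0.0000$   & $0.000$\\
$\sigma_x^2$ & $220.1405$ & $-25.1946$ & $-25.195$\\
$\sigma^2$   & $38.4058$  & $-10.3344$ & $-10.334$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}

We have derived the bias formula of Patriota and Lemonte from the factorization
(\ref{factor}) of the score and the orthogonality relation (\ref{orth}). Beyond
the score itself, the only derivatives that have to be evaluated are those of
the first two moments of the data. The argument is the same whether or not the
mean and the covariance matrix share parameters. Moreover,
Section~\ref{sec:bias} never uses the block-diagonal form of $\bSi$. Formula
(\ref{bias}) therefore also gives the $n^{-1}$ bias for dependent normal
observations, provided that conditions (i)--(iii) hold.

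\end{document}
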